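\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Ea}{\mathbf{E}_{\alpha}}
\newcommand{\Ma}{\mathbf{M}_{\alpha}}
\newcommand{\Pa}{\mathbf{P}_{\alpha}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the Ramified Optimal Zoning Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49Q22, 91B32; Secondary 52C17, 90B80}
\keywords{ramified transportation, allocation problem, assignment map, market area, nearest-factory rule, covering, multiple packing}

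\begin{abstract}
This paper asks how much is lost when the market areas of factories must be drawn before demand is known. The setting is the ramified allocation model of Xia and Xu, in which moving a mass $w$ over a unit distance costs $w^{\alpha}$. A zoning attaches every location to a factory once and for all, and the networks are designed after demand is observed. The price of a zoning is the worst ratio of its cost to that of an optimal assignment map. For $k$ factories, the nearest-factory rule has worst-case price exactly $k^{1-\alpha}$, already in the plane. We show that the price of the best zoning is bounded independently of $k$, and we determine its worst-case order in $\R^m$. For $\alpha\geq\alpha_0>1/2$ it is $t/\log t$ up to constant factors, where $t=3+(1-\alpha)m$. For $\alpha\leq 1/2$ it is $m^{3/2-\alpha}$ up to logarithmic factors. One zoning attains these bounds for all $\alpha$ at once.
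\end{abstract}

\maketitle

\section{Introduction}

A basic task in a spatial economy is to divide a territory into the market areas of its suppliers. When transport cost is proportional to quantity, as in the Monge--Kantorovich problem, and output is unrestricted, the task needs no information about demand. Each location is attached to its nearest factory, and this division is optimal whoever comes to live in the territory.

Ramified optimal transportation, which goes back to Gilbert \cite{gilbert} and was developed by Xia \cite{xia}, Maddalena, Solimini and Morel \cite{msm}, and Bernot, Caselles and Morel \cite{bcm}, replaces the linear cost by a concave power $w^\alpha$ of the quantity shipped. Xia and Xu \cite{xx} studied the resulting allocation problem for factories with free output. They proved that an optimal allocation is given by an assignment map from households to factories, and they found regions around each factory whose households must be assigned to it. These regions depend on demand, and they shrink to a point as the demand of the household tends to zero. For diffuse demand, the corresponding market areas were studied by Pegon and Petrache \cite{pp}, who expect their boundaries to be fractal.

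In this paper, we consider a planner who has to fix the assignment first. A firm, for instance, may grant exclusive delivery districts to its plants for many years, while each plant redesigns its routes as orders change. A city may likewise attach each address to a treatment station before it knows where houses will be built. We call such a rule a \textit{zoning}. Its \textit{price} is the largest factor by which its cost can exceed that of an optimal assignment map. How small can the planner make this price, and is the nearest-factory rule a good choice? We have not found these questions in the literature.

The closest earlier work is on universal and oblivious network design (Jia, Lin, Noubir, Rajaraman and Sundaram \cite{jia}; Gupta, Hajiaghayi and R\"acke \cite{ghr}). There the whole route of each customer is fixed in advance, and the guarantees grow with the number of possible customer locations. Here only the supplier is fixed, and every point of space is a possible location. A main tool in that literature is a partition into sets of bounded diameter such that small balls meet few of the sets. Filtser \cite{filtser} determined the parameters of such partitions of $\R^m$ almost exactly; see also Czumaj et al.\ \cite{czumaj}. In particular, balls can be made to meet only polynomially many sets when their relative radius is of order $(\log m)/m$, and not beyond. This is the mechanism behind one of our two lower bounds. Used as an upper bound, however, a count of the zones that meet a ball misses the true price by a power of $m$ (Remark \ref{rem:count}).

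The \textit{ramified optimal zoning problem} is formulated in Section 2. In Section 3, we bound the price of a zoning by deforming an optimal allocation path once for each district. It follows that the nearest-factory rule has worst-case price exactly $k^{1-\alpha}$ for $k$ factories, so it can be arbitrarily bad even in the plane.

In Section 4, we construct a zoning whose price does not depend on $k$. It comes from a covering of space by balls which is also a good multiple packing. In Section 5, we prove lower bounds for all zonings by a volume argument. A zoning of low price would give a map which moves points very little and yet contracts volume everywhere.

Section 6 combines these estimates into the main result, Theorem \ref{thm:main}. Let $\Pi_\alpha(m)$ be the price of the best zoning for the worst set of factories in $\R^m$. Uniformly in $m$ and in $\alpha\geq\alpha_0>1/2$,
\begin{equation*}
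\Pi_\alpha(m)\asymp \frac{t}{\log t},\qquad t=3+(1-\alpha)m,
\end{equation*}
while for $\alpha\leq1/2$ the price is $m^{3/2-\alpha}$ up to powers of $\log m$. Thus the growth exponent stays equal to $1$ until the economy of scale reaches the square root law, and it increases beyond that point. For $k$ factories in an arbitrary dimension, the same exponents hold with $\log k$ in place of $m$.

\section{Ramified Optimal Zoning Problem}

In this section, we recall the allocation model and define the price of a zoning. Throughout the paper,
\begin{equation*}
\alpha\in[0,1),\qquad q=\frac1{1-\alpha},\qquad \gamma=\max\Big\{1,\frac32-\alpha\Big\}.
\end{equation*}
Balls $B(z,r)$ are closed, logarithms are natural, and $u_+=\max\{u,0\}$. The letters $C$ and $c$ denote positive constants, which are absolute unless a dependence is indicated.

\subsection{Ramified Allocation}

A \textit{transport path} between atomic measures $\mathbf a$ and $\bb$ of equal mass is a finite directed graph $G$ in $\R^m$, with straight edges $e=[e^-,e^+]$ and weights $w(e)>0$, such that $\partial G=\bb-\mathbf a$. Its cost is
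\begin{equation*}
\Ma(G)=\sum_e w(e)^\alpha|e^+-e^-|,
\end{equation*}
and $d_\alpha(\mathbf a,\bb)$ is the least cost of such a path. Edges of weight zero are omitted from all sums. Merging overlapping edges does not increase the cost, and $d_\alpha(\delta_x,\delta_y)=|x-y|$.

Factories are located at the distinct points $\bx=\{x_1,\dots,x_k\}$. A \textit{demand} is a measure $\bb=\sum_{j=1}^\ell n_j\delta_{y_j}$, where household $j$ lives at $y_j$ and needs $n_j>0$ units. Since costs are homogeneous, we do not normalize the total mass. An \textit{assignment map} $S:\{1,\dots,\ell\}\to\{1,\dots,k\}$ has cost
\begin{equation*}
\Ea(S;\bx,\bb)=\sum_{i=1}^k d_\alpha\Big(\sum_{S(j)=i}n_j\delta_{x_i},\ \sum_{S(j)=i}n_j\delta_{y_j}\Big).
\end{equation*}
We write $\Ea^*(\bb)$ for the minimum over $S$. An \textit{allocation path} is a transport path to $\bb$ from any positive measure supported on $\bx$. We use the following result.

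\begin{proposition}[{Xia and Xu \cite[Theorem 1 and Proposition 3.2]{xx}}]\label{prop:xx}
The least cost of an allocation path equals $\Ea^*(\bb)$. It is attained by a disjoint union of trees, each of which contains one factory and is directed away from it.
\end{proposition}

\subsection{Zonings and Their Price}

\begin{definition}
A zoning for $\bx$ is any function $Z:\R^m\to\{1,\dots,k\}$. Its cost $\Ea(Z;\bb)$ for a demand $\bb$ is the cost of the assignment map $j\mapsto Z(y_j)$. Its price $\Pa(Z)\in[1,\infty]$ is the infimum of the numbers $P$ such that
\begin{equation*}
\Ea(Z;\bb)\leq P\,\Ea^*(\bb)\quad\text{for every demand }\bb.
\end{equation*}
\end{definition}

No regularity is required of the zones $Z^{-1}(i)$, and the network of one factory may pass through the zones of others. The price therefore measures only the loss from fixing the assignment.

\begin{problem}[Ramified Optimal Zoning Problem]
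Determine
\begin{equation*}
\Pi_\alpha(m):=\sup_{\bx}\ \inf_Z\ \Pa(Z),
\end{equation*}
where $\bx$ ranges over the nonempty finite subsets of $\R^m$ and $Z$ over the zonings for $\bx$.
\end{problem}

A demand with a single household shows that a zoning of finite price satisfies
\begin{equation}\label{single}
|z-x_{Z(z)}|\leq \Pa(Z)\dist(z,\bx)\quad\text{for all }z\in\R^m.
\end{equation}
Two households already show that some loss is unavoidable.

\begin{proposition}\label{prop:two}
If $k\geq2$, every zoning has price at least $2^{1-\alpha}$.
\end{proposition}

\begin{proof}
We may assume that the price is finite. By (\ref{single}), $Z=i$ near $x_i$. Since $\R^m$ is connected, some point $z\notin\bx$ lies in the closures of two zones. Place a unit demand in each of them, and let both households tend to $z$. The cost of $Z$ is at least $2\dist(z,\bx)-o(1)$, while a joint shipment through $z$ costs $2^\alpha\dist(z,\bx)+o(1)$.
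\end{proof}

\section{Pricing the Nearest-Factory Rule}

In this section, we first give a general upper bound for the price of a zoning. We then apply it to the rule which is optimal for linear cost.

\begin{lemma}\label{lem:fold}
Let $\{\Omega_\nu\}$ be a countable partition of $\R^m\setminus\bx$ into districts. Let $Z$ attach each district $\Omega_\nu$ to a factory $x_\nu\in\bx$, and each factory location to itself. Suppose that maps $\Phi_\nu:\R^m\to\R^m$ satisfy
\begin{equation}\label{fix}
\Phi_\nu(z)=z\ \text{ for }z\in\Omega_\nu,\qquad \Phi_\nu(x)=x_\nu\ \text{ for all }x\in\bx,
\end{equation}
and
\begin{equation}\label{lq}
\Big(\sum_\nu|\Phi_\nu(z)-\Phi_\nu(z')|^q\Big)^{1/q}\leq L|z-z'|\quad\text{for all }z,z'\in\R^m.
\end{equation}
Then $\Pa(Z)\leq L$.
\end{lemma}

\begin{proof}
Given $\bb$, let $G$ be an optimal allocation path as in Proposition \ref{prop:xx}. Households located at factories need no transport. Any other household $j$ is reached in $G$ through a sequence of vertices $v_0,\dots,v_h$, with $v_0\in\bx$ and $v_h=y_j$. If $y_j\in\Omega_\nu$, send its demand along the polygon $\Phi_\nu(v_0),\dots,\Phi_\nu(v_h)$ instead. By (\ref{fix}), this polygon runs from $x_\nu$ to $y_j$.

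Let $w_\nu(e)$ be the demand from $\Omega_\nu$ which uses the edge $e$ of $G$, so that $\sum_\nu w_\nu(e)=w(e)$. This demand now travels together on the segment $[\Phi_\nu(e^-),\Phi_\nu(e^+)]$. Hence
\begin{equation*}
\Ea(Z;\bb)\leq\sum_e\sum_\nu w_\nu(e)^\alpha|\Phi_\nu(e^+)-\Phi_\nu(e^-)|
\leq L\sum_e w(e)^\alpha|e^+-e^-|=L\,\Ea^*(\bb),
\end{equation*}
by H\"older's inequality with exponents $1/\alpha$ and $q$. For $\alpha=0$ the second inequality is just (\ref{lq}).
\end{proof}

We use Kirszbraun's theorem \cite{kirszbraun}: a $1$-Lipschitz map from a subset of one Euclidean space to another extends to a $1$-Lipschitz map on the whole space.

\begin{theorem}\label{thm:voronoi}
Let $Z$ attach each point to a nearest factory, with ties broken arbitrarily. Then $\Pa(Z)\leq k^{1-\alpha}$. Equality holds whenever the $k$ factories lie on a common sphere.
\end{theorem}

\begin{proof}
Let $\Omega_i=Z^{-1}(i)\setminus\bx$, and define $\Phi_i$ on $\Omega_i\cup\bx$ by (\ref{fix}). This map is $1$-Lipschitz, because $|z-x_i|\leq|z-x|$ for $z\in\Omega_i$ and $x\in\bx$. Extend it by Kirszbraun's theorem. Then (\ref{lq}) holds with $L=k^{1/q}=k^{1-\alpha}$.

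For the second statement, we may assume $|x_i|=1$ for all $i$. Put a unit demand at each point $\varepsilon x_i$, where $0<\varepsilon<1$. Its unique nearest factory is $x_i$, so $Z$ costs $k(1-\varepsilon)$. Shipping everything from $x_1$ through the origin costs at most $k^\alpha+k\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

By Proposition \ref{prop:two}, the nearest-factory rule is the best zoning for two factories. With many factories, its weakness is that it can split a small village among all of them. A good zoning has to accept somewhat longer trips in order to keep neighbors together.

\section{Efficient Zonings via Covering Analysis}

In this section, we construct a zoning whose price is independent of the number of factories. We start with two lemmas on a set of anchor points, around which the districts will be drawn.

The first lemma combines known random constructions. Properties (1) and (2) are of the type obtained by Erd\H{o}s and Rogers \cite{er}. Property (3) is the multiple packing, or list decoding, property of random point sets; see Zhang and Vatedka \cite{zv}. We include a proof because one set must have all three.

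\begin{lemma}\label{lem:anchors}
For each $d\geq3$, there is a set $\mathcal A\subset\R^d$ such that:
\begin{enumerate}
\item every ball of radius $1$ meets $\mathcal A$;
\item for $0\leq\beta\leq1$, every ball of radius $1+\beta$ contains at most
\begin{equation*}
M(\beta):=100\,e^{\beta d+4}\,d\log d
\end{equation*}
points of $\mathcal A$;
\item for $n\geq1$, every ball containing $n$ points of $\mathcal A$ has radius at least $1-\theta_n$, where
\begin{equation*}
\theta_n:=\frac{1+2\log(31n)}{n}+\frac{6\log d}{d}.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
We first choose a lattice by the argument of Rogers \cite{rogers}. Among the lattices which contain $10\mathbb Z^d$ and have minimal distance at least $10$, let $\mathcal L$ be one in which $10\mathbb Z^d$ has the largest index. The index is bounded by a comparison of volumes. If $\mathcal L$ has covering radius $R$, then $\frac13\mathcal L$ has covering radius $R/3$, so it contains a point $v$ with $\dist(v,\mathcal L)\geq2R/3$. If $R\geq15$, the lattice $\mathcal L\cup(\mathcal L+v)\cup(\mathcal L-v)$ contradicts the choice of $\mathcal L$. Thus $R<15$. For $0<\rho\leq1$, the torus $\R^d/\mathcal L$ therefore has a $\rho$-net with at most $(31/\rho)^d$ points.

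Let $\lambda=100\,d\log d$, and note that $\lambda\leq d^6$ and $31d\leq d^5$. Let $\mathcal A$ be the periodic lift of a Poisson process on the torus with mean $\lambda$ points per unit ball. The number $X$ of points in a fixed ball of radius $r<5$ is Poisson with mean $\mu=\lambda r^d$. We use the bounds $\Pr\{X\geq n\}\leq(e\mu/n)^n$ for real $n\geq\mu$, and $\Pr\{X\geq n\}\leq\mu^n$ for integers $n\geq1$.

If (1) fails, some ball of radius $1-1/d$ centered on the $(1/d)$-net is empty. Such a ball has $\mu\geq\lambda/4$, so this has probability at most $d^{5d}d^{-25d}$.

For (2), a ball of radius $1+\beta$ lies in a ball of radius $1+i/d$ centered on the same net, where $i=\lceil\beta d\rceil+1\leq d+1$. The latter has $\mu\leq e^i\lambda$, so it contains $e^{i+2}\lambda$ or more points with probability at most $e^{-\lambda}$. Since $e^{i+2}\lambda\leq M(\beta)$, property (2) fails with probability at most $(d+1)d^{5d}d^{-100d}$.

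If (3) fails for some $n$, then $\theta_n<1$, and some ball of radius $1-\theta_n+1/n$ centered on the $(1/n)$-net contains $n$ points. Such a ball has
\begin{equation*}
\mu\leq d^6e^{-d(\theta_n-1/n)}=(31n)^{-2d/n}.
\end{equation*}
Hence (3) fails with probability at most $\sum_{n\geq1}(31n)^{d}(31n)^{-2d}$. The three probabilities add up to less than $1$.
\end{proof}

For $a\in\mathcal A$ and a margin $0<\beta\leq1$, define
\begin{equation*}
\varphi_a(u)=\min\Big\{1,\ \frac{(1+\beta-|u-a|)_+}{\beta}\Big\},\qquad u\in\R^d.
\end{equation*}
Writing $M=M(\beta)$, set
\begin{equation}\label{K}
K_q(\beta)=\frac1\beta\left[\Big(\sum_{1\leq n\leq M}\Big(\frac{\log 2n}{n}\Big)^{q/2}\Big)^{1/q}+M^{1/q}\Big(\beta+\frac{\log d}{d}\Big)^{1/2}\right].
\end{equation}
As many as $M$ of the functions $\varphi_a$ may vary near a point. The next lemma expresses that few of them vary quickly in any one direction.

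\begin{lemma}\label{lem:bumps}
For all $u,u'\in\R^d$,
\begin{equation*}
\Big(\sum_{a\in\mathcal A}|\varphi_a(u)-\varphi_a(u')|^q\Big)^{1/q}\leq CK_q(\beta)|u-u'|.
\end{equation*}
\end{lemma}

\begin{proof}
Along a segment, finitely many $\varphi_a$ are nonzero and each is piecewise smooth. It is thus enough to bound the $\ell_q$ norm of the derivatives $\partial_v\varphi_a(u)$ for a unit vector $v$. Such a derivative vanishes unless $1\leq|u-a|\leq1+\beta$, and then
\begin{equation*}
|\partial_v\varphi_a(u)|\leq|\langle a-u,v\rangle|/\beta.
\end{equation*}
List the positive numbers among $\langle a-u,v\rangle$, for $a\in\mathcal A\cap B(u,1+\beta)$, as $\tau_1\geq\tau_2\geq\cdots$. There are at most $M$ of them. Each anchor giving one of the first $n$ satisfies
\begin{equation*}
|a-u-\tau_nv|^2=|a-u|^2-2\tau_n\langle a-u,v\rangle+\tau_n^2\leq(1+\beta)^2-\tau_n^2.
\end{equation*}
By Lemma \ref{lem:anchors}(3), the right side is at least $(1-\theta_n)_+^2\geq1-2\theta_n$. Therefore
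\begin{equation*}
\tau_n\leq(3\beta+2\theta_n)^{1/2}\leq C\Big(\frac{\log2n}{n}\Big)^{1/2}+C\Big(\beta+\frac{\log d}{d}\Big)^{1/2}.
\end{equation*}
Replacing $v$ by $-v$ gives the same bound for the negative numbers. The lemma follows from the triangle inequality in $\ell_q$.
\end{proof}

We now draw districts whose size is comparable to their distance from the factories. This is Whitney's device, as used for Lipschitz extension by Johnson, Lindenstrauss and Schechtman \cite{jls} and by Lee and Naor \cite{ln}. When $d\geq m$, the map $g$ in the next theorem can be taken to be an isometric inclusion. Other choices are needed only for Corollary \ref{cor:k}.

\begin{theorem}\label{thm:upper}
Let $d\geq3$. Suppose that $g:\R^m\to\R^d$ is $1$-Lipschitz and that $|g(x)-g(x')|\geq|x-x'|/2$ for all $x,x'\in\bx$. Then there is a zoning $Z$ for $\bx$, independent of $\alpha$, such that
\begin{equation}\label{up1}
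\Pa(Z)\leq C(d\log d)^{\gamma}\quad\text{for }0\leq\alpha<1,
\end{equation}
and, with $t=3+(1-\alpha)d$,
\begin{equation}\label{up2}
\Pa(Z)\leq C(\alpha_0)\frac{t}{\log t}\quad\text{for }\tfrac12<\alpha_0\leq\alpha<1.
\end{equation}
\end{theorem}

\begin{proof}
Enumerate $\mathcal A$. For $s\in\mathbb Z$ and $a\in\mathcal A$, let $\Omega_{s,a}$ consist of the points $z$ such that $2^s\leq\dist(z,\bx)<2^{s+1}$ and $a$ is the first anchor in $B(2^{-s}g(z),1)$. By Lemma \ref{lem:anchors}(1), these sets partition $\R^m\setminus\bx$. We keep only the nonempty ones. Choose a point $z_{s,a}$ in each, and attach the whole district to a factory $x_{s,a}$ nearest to $z_{s,a}$. Together with $Z(x_i)=i$, this defines $Z$.

We first show that
\begin{equation}\label{PK}
\Pa(Z)\leq CK_q(\beta)\quad\text{for every }0<\beta\leq1.
\end{equation}
Let $\chi:\R\to[0,1]$ be $2$-Lipschitz, equal to $1$ on $[1,2]$ and to $0$ outside $(1/2,4)$. Put
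\begin{align*}
\psi_{s,a}(z)&=\chi\big(2^{-s}\dist(z,\bx)\big)\,\varphi_a\big(2^{-s}g(z)\big),\\
\Phi_{s,a}(z)&=x_{s,a}+\psi_{s,a}(z)(z-x_{s,a}).
\end{align*}
Since $\psi_{s,a}$ equals $1$ on $\Omega_{s,a}$ and $0$ on $\bx$, condition (\ref{fix}) holds.

Suppose $\psi_{s,a}(z)>0$, and let $x$ be a factory nearest to $z$. Passing through $g(z)$, $2^sa$ and $g(z_{s,a})$, we get
\begin{equation*}
|g(x)-g(x_{s,a})|\leq(4+2+1+2)2^s.
\end{equation*}
Thus $|x-x_{s,a}|\leq18\cdot2^s$ and $|z-x_{s,a}|\leq22\cdot2^s$. For any $z'$,
\begin{equation*}
\Phi_{s,a}(z)-\Phi_{s,a}(z')=\big(\psi_{s,a}(z)-\psi_{s,a}(z')\big)(z-x_{s,a})+\psi_{s,a}(z')(z-z'),
\end{equation*}
and so
\begin{equation}\label{diff}
|\Phi_{s,a}(z)-\Phi_{s,a}(z')|\leq22\cdot2^s\big|\varphi_a(2^{-s}g(z))-\varphi_a(2^{-s}g(z'))\big|+45|z-z'|.
\end{equation}
By symmetry, (\ref{diff}) also holds if $\psi_{s,a}(z')>0$. For all other pairs $(s,a)$ its left side is zero. Given $z$ and $z'$, the pairs that contribute number at most $6M$ and involve at most six values of $s$. By Lemma \ref{lem:bumps}, condition (\ref{lq}) holds with $L=C(K_q(\beta)+M^{1/q})$. Since $M^{1/q}\leq K_q(\beta)$, Lemma \ref{lem:fold} gives (\ref{PK}).

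To prove (\ref{up1}), take $\beta=1/d$, so that $M\leq Cd\log d$. Let $q\leq2$. By H\"older's inequality, the first term in the bracket of (\ref{K}) is at most
\begin{equation*}
M^{1/q-1/2}\Big(\sum_{n\leq M}\frac{\log2n}{n}\Big)^{1/2}\leq CM^{1/q-1/2}\log d.
\end{equation*}
The second term is also at most $CM^{1/q-1/2}\log d$. Hence $K_q(1/d)\leq C(d\log d)^{3/2-\alpha}$. For $q\geq2$, we have $K_q(1/d)\leq K_2(1/d)\leq Cd\log d$.

To prove (\ref{up2}), let constants depend on $\alpha_0$, and take
\begin{equation*}
\eta=\frac13\Big(\alpha_0-\frac12\Big),\qquad\beta=\frac{\eta\log t}{t}.
\end{equation*}
Since $q\geq q_0:=1/(1-\alpha_0)>2$, the first term in the bracket of (\ref{K}) is at most the $\ell_{q_0}$ norm of the whole sequence $((\log2n)/n)^{1/2}$, which is finite. From $d\leq qt$ we get $e^{\beta d/q}\leq t^\eta$ and
\begin{equation*}
(d\log d)^{1/q}\leq C(qt)^{(1+\eta)/q}\leq Ct^{1-\alpha_0+\eta}.
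\end{equation*}
Thus $M^{1/q}\leq Ct^{1-\alpha_0+2\eta}=Ct^{1/2-\eta}$. Also $3\leq t\leq2d$, so $(\log d)/d\leq2(\log t)/t$. The second term in the bracket is therefore at most $Ct^{-\eta}(\log t)^{1/2}\leq C$. We conclude that $K_q(\beta)\leq C/\beta$, which gives (\ref{up2}).
\end{proof}

\begin{remark}\label{rem:count}
If one only counts overlaps, by Lemma \ref{lem:anchors}(2), the same proof gives $CM^{1/q}/\beta$. For fixed $\alpha$ this is at best of order $d(d\log d)^{1-\alpha}$. The gain comes from Lemma \ref{lem:anchors}(3). The threshold $\alpha=1/2$ appears because the series in (\ref{K}) converges exactly when $q>2$.
\end{remark}

\section{Limits of Zoning via Volume Analysis}

In this section, we show that Theorem \ref{thm:upper} cannot be substantially improved. We assume throughout that $d$ exceeds a sufficiently large absolute constant, and we write $B=B(0,d^3)\subset\R^d$.

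We begin with an obstruction to covering $B$ by slowly varying functions with small supports. It is important that some fast functions are allowed at every point.

\begin{lemma}\label{lem:volume}
Let $\Lambda\geq1$ and $N\geq3$. Let $u_\nu:B\to[0,\infty)$ be finitely many $d^3$-Lipschitz functions, with associated points $a_\nu\in\R^d$ and numbers $0<D_\nu\leq d^2$. Call $u_\nu$ slow if it is $(\Lambda/D_\nu)$-Lipschitz. Suppose that at every $z\in B$:
\begin{enumerate}
\item $\max_\nu u_\nu(z)\geq1$;
\item $|z-a_\nu|\leq3D_\nu$ whenever $u_\nu(z)>0$;
\item at most $N$ of the functions are positive, and all but at most $d/(10\log d)$ of these are slow.
\end{enumerate}
Then $\Lambda\log N\geq d/500$.
\end{lemma}

\begin{proof}
Let $p=\log N>1$, and assume that $\Lambda p<d/500$. Define
\begin{equation*}
U=\sum_\nu u_\nu^p\geq1,\qquad F=\frac1U\sum_\nu u_\nu^p\,a_\nu.
\end{equation*}
The map $F:B\to\R^d$ is Lipschitz, and $|F(z)-z|\leq3d^2\leq d^3/2$ by (2). If $|y|\leq d^3/2$, the map $z\mapsto y+z-F(z)$ sends $B$ into itself, so it has a fixed point by Brouwer's theorem. Thus $F(B)\supseteq\frac12B$, and the area formula gives
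\begin{equation}\label{area}
\int_B|\det\nabla F|\geq2^{-d}\operatorname{vol}(B).
\end{equation}

By H\"older's inequality, $\sum_\nu u_\nu^{p-1}\leq N^{1/p}U^{1-1/p}\leq eU$. At almost every $z$,
\begin{equation*}
\nabla F=\frac pU\sum_\nu u_\nu^{p-1}(a_\nu-F)\otimes\nabla u_\nu,
\end{equation*}
so the operator norm of $\nabla F$ is at most $ep\cdot6d^2\cdot d^3\leq d^7$. Consider the matrix
\begin{equation*}
T=\frac pU\sum_{u_\nu\text{ slow}}u_\nu^{p-1}(a_\nu-z)\otimes\nabla u_\nu.
\end{equation*}
The sum of its singular values is at most $3ep\Lambda$, by the triangle inequality for the trace norm. Writing $a_\nu-F=(a_\nu-z)+(z-F)$, we see from (3) that
\begin{equation*}
\operatorname{rank}(\nabla F-T)\leq\frac{d}{10\log d}+1\leq J:=\Big\lfloor\frac{d}{7\log d}\Big\rfloor\leq\frac d2.
\end{equation*}
Hence the $(J+i)$-th largest singular value of $\nabla F$ is at most the $i$-th largest singular value of $T$. We bound the first $J$ singular values by $d^7$ and apply the arithmetic-geometric mean inequality to the others. This gives
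\begin{equation*}
|\det\nabla F|\leq d^{7J}\Big(\frac{3ep\Lambda}{d-J}\Big)^{d-J}\leq e^d\Big(\frac{6e}{500}\Big)^{d/2}<2^{-d},
\end{equation*}
because $24e^3<500$. This contradicts (\ref{area}).
\end{proof}

We now describe the economy. Let $\varepsilon=d^{-3}$, and let $\Gamma$ be a maximal $\varepsilon$-separated subset of $B$. Its elements are called \textit{sites}. Every point of $B$ is within $\varepsilon$ of a site, and $|\Gamma|\leq(3d^6)^d$. Identify $\R^d$ with $\R^d\times\{0\}$, and place a factory at unit height above each site:
\begin{equation}\label{economy}
\bx=\Gamma\times\{1\}\subset\R^{d+1}.
\end{equation}

Fix a zoning $Z$ for $\bx$ with $P:=\Pa(Z)\leq d^2$. By (\ref{single}), each site $y$ satisfies $D\leq|y-x_{Z(y)}|<2D$ for exactly one $D$ in
\begin{equation*}
\mathcal D=\{1,2,4,\dots\}\cap[1,P].
\end{equation*}
We call $D$ the \textit{range} of $y$. Note that $|\mathcal D|\leq1+\log_2P\leq\min\{2P,3\log d\}$. A \textit{cell} is a nonempty set $V$ consisting of all sites with a given factory and a given range $D_V$. If $a_V$ is the site below that factory, then
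\begin{equation}\label{cell}
V\subset B(a_V,2D_V).
\end{equation}
Distinct cells of equal range have distinct factories. So if $\bb$ consists of one unit demand in each of $n$ distinct cells of range $D$, then
\begin{equation}\label{test}
nD\leq\Ea(Z;\bb)\leq P\,\Ea^*(\bb).
\end{equation}

The first estimate tests $Z$ with one village that meets many cells. For cells of one size, such a village is provided by Filtser's Brunn--Minkowski argument \cite[Theorem 12]{filtser}. Lemma \ref{lem:volume} lets us treat all ranges together.

\begin{proposition}\label{prop:village}
We have $P\log(2P)\geq(1-\alpha)d/8000$.
\end{proposition}

\begin{proof}
For each cell $V$, let
\begin{equation*}
u_V(z)=\big(2-8P\dist(z,V)/D_V\big)_+.
\end{equation*}
These functions are all slow for $\Lambda=8P\leq d^3$. Condition (1) of Lemma \ref{lem:volume} holds because $8P\varepsilon\leq1$, and (2) follows from (\ref{cell}).

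Suppose that $u_V(z)>0$ for $n$ cells of range $D$. Put a unit demand in each of them, at a site within $D/(4P)$ of $z$. Ship all $n$ units down to one of these sites from the factory above it, and from there directly to the others. By (\ref{test}) and Proposition \ref{prop:xx},
\begin{equation*}
nD\leq P\Big(n^\alpha+\frac{nD}{2P}\Big),
\end{equation*}
so $n\leq(2P)^q$. Summing over $D\in\mathcal D$, we obtain (3) with $N=(2P)^{2q}$. Lemma \ref{lem:volume} now gives $16qP\log(2P)\geq d/500$.
\end{proof}

When the economy of scale is strong, a demand with two levels of grouping is more costly for the zoning. Set
\begin{equation*}
h=\Big\lfloor\frac{d}{100\log^2d}\Big\rfloor,\qquad r=\frac{10^5\log d}{\sqrt d}.
\end{equation*}
A \textit{junction} of range $D$ is a set of $h$ sites, of diameter at most $4\varepsilon$, lying in $h$ distinct cells of range $D$. A family of junctions is \textit{independent} if no cell meets two of them. Lebesgue's covering theorem leads one to expect a junction somewhere. We need many independent ones close together.

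\begin{lemma}\label{lem:junctions}
For some $D\in\mathcal D$, a ball of radius $rD$ contains $d^4$ independent junctions of range $D$.
\end{lemma}

\begin{proof}
Assume not. For $v\in\R^d$ and $D\in\mathcal D$, choose a maximal independent family of junctions of range $D$ in $B(v,rD)$, and let $H_D(v)$ be the set of cells which meet it. We let the choice depend only on $D$ and on the finite set $\Gamma\cap B(v,rD)$, so that it is Borel in $v$. By assumption, $|H_D(v)|\leq d^4h\leq d^5$. Maximality implies the following:
\begin{equation}\label{maximal}
\begin{gathered}
\text{if }B(z,2\varepsilon)\subset B(v,rD),\text{ then fewer than $h$ cells of range $D$}\\
\text{meet $B(z,2\varepsilon)$ and lie outside }H_D(v).
\end{gathered}
\end{equation}

The sets $H_D(v)$ may change abruptly with $v$, so we average them. Let $\xi$ be a standard Gaussian vector in $\R^d$, let $\sigma=r/(4\sqrt d)$, and define
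\begin{equation*}
f_V(z)=\Pr\{V\in H_{D_V}(z+\sigma D_V\xi)\}.
\end{equation*}
The function $f_V-\frac12$ is a Gaussian average of a function bounded by $\frac12$ in absolute value. Differentiating the Gaussian density shows that its Lipschitz constant is at most $\mathbb E|\xi_1|/(2\sigma D_V)\leq1/(2\sigma D_V)$. The event $E=\{|\xi|\leq3\sqrt d\}$ has probability at least $8/9$ by Markov's inequality. Since $8\varepsilon\leq r\leq1/2$, on $E$ we have
\begin{equation}\label{nested}
B(z,2\varepsilon)\subset B(z+\sigma D\xi,rD)\subset B(z,D).
\end{equation}

To each cell $V$ we associate two functions, both with the point $a_V$ and the number $D_V$:
\begin{equation*}
u_V=(6f_V-1)_+,\qquad
\tilde u_V=\Big(\min\Big\{2-\frac{\dist(\cdot,V)}{\varepsilon},\ 3-6f_V\Big\}\Big)_+.
\end{equation*}
All of them are $d^3$-Lipschitz, and each $u_V$ is slow for
\begin{equation*}
\Lambda=\frac3\sigma=\frac{12d}{10^5\log d}.
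\end{equation*}
We check the conditions of Lemma \ref{lem:volume} at a point $z\in B$.

For (1), take a cell $V$ within $\varepsilon$ of $z$. If $f_V(z)\geq1/3$, then $u_V(z)\geq1$. Otherwise $\tilde u_V(z)\geq1$.

For (2), suppose $u_V(z)>0$. Then $f_V(z)>1/6>1/9$, so $V\in H_{D_V}(z+\sigma D_V\xi)$ for some outcome in $E$. By (\ref{nested}), $V$ meets $B(z,D_V)$. The same is clearly true if $\tilde u_V(z)>0$. In both cases (\ref{cell}) gives $|z-a_V|\leq3D_V$.

For (3), fix a range $D$. The numbers $f_V(z)$ of this range add up to at most $d^5$, so at most $6d^5$ of the $u_V(z)$ are positive. Suppose $n$ cells of this range have $\tilde u_V(z)>0$. Each of them meets $B(z,2\varepsilon)$ and has $f_V(z)<1/2$. Hence, for each of them, the probability that $E$ occurs and $V\notin H_D(z+\sigma D\xi)$ is at least $8/9-1/2>1/3$. By (\ref{maximal}) and (\ref{nested}), fewer than $h$ of these $n$ events occur together. Taking expectations gives $n\leq3h$. Summing over the ranges, at most $9h\log d\leq d/(10\log d)$ of the $\tilde u_V(z)$ are positive, and (3) holds with $N=d^6$.

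Lemma \ref{lem:volume} gives $\Lambda\log N\geq d/500$. But $\Lambda\log N=72d/10^5$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
For all sufficiently large $d$, every zoning $Z$ for the factories (\ref{economy}) satisfies
\begin{equation}\label{low1}
\Pa(Z)\geq c\,\frac{t}{\log t}\quad\text{for }0\leq\alpha<1,
\end{equation}
where $t=3+(1-\alpha)d$, and
\begin{equation}\label{low2}
\Pa(Z)\geq c\Big(\frac{d}{\log^2d}\Big)^{3/2-\alpha}\quad\text{for }0\leq\alpha\leq\tfrac12.
\end{equation}
\end{theorem}

\begin{proof}
Both bounds are clear if $P=\Pa(Z)>d^2$, so assume $P\leq d^2$. Proposition \ref{prop:village} and $P\geq1$ give $P\log(2P)\geq ct$. Either $P\geq t$ or $\log(2P)\leq2\log t$, and (\ref{low1}) follows.

For (\ref{low2}), put a unit demand at each of the $n=d^4h$ sites of the junctions in Lemma \ref{lem:junctions}. Choose one site of each junction as its depot. Ship all $n$ units down to one depot from the factory above it. From there send $h$ units to each other depot, and from each depot send one unit to each other site of its junction. By (\ref{test}),
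\begin{equation*}
nD\leq P\big(n^\alpha+d^4h^\alpha\cdot2rD+4\varepsilon n\big).
\end{equation*}
As $D\geq1$, this gives
\begin{equation*}
1/P\leq n^{\alpha-1}+2rh^{\alpha-1}+4\varepsilon.
\end{equation*}
For $\alpha\leq1/2$, we have $n^{\alpha-1}+4\varepsilon\leq d^{-2}+4d^{-3}\leq d^{-3/2}\leq rh^{\alpha-1}$. Therefore $P\geq h^{1-\alpha}/(3r)$, which implies (\ref{low2}).
\end{proof}

In the last demand, the households of a junction can share nearly their whole route, and the junctions can share a trunk line. The zoning forfeits both savings. Note also that the proof uses only unit demands at sites of $\Gamma$. The loss thus persists when the planner knows all possible addresses and the size of an order, and is unsure only about who will order.

\section{The Price of Zoning}

We can now state the main result of the paper.

\begin{theorem}\label{thm:main}
Let $m\geq2$ and $t=3+(1-\alpha)m$.
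\begin{enumerate}
\item If $\frac12<\alpha_0\leq\alpha<1$, then
\begin{equation*}
c\,\frac{t}{\log t}\leq\Pi_\alpha(m)\leq C(\alpha_0)\frac{t}{\log t}.
\end{equation*}
The lower bound holds for all $\alpha\in[0,1)$.
\item If $0\leq\alpha\leq\frac12$, then
\begin{equation*}
c\Big(\frac{m}{\log^2m}\Big)^{3/2-\alpha}\leq\Pi_\alpha(m)\leq C(m\log m)^{3/2-\alpha}.
\end{equation*}
\end{enumerate}
For each set of factories, one zoning achieves the upper bounds for all $\alpha$.
\end{theorem}

\begin{proof}
For the upper bounds, apply Theorem \ref{thm:upper} with $d=\max\{m,3\}$ and an isometric inclusion $g$. For the lower bounds, apply Theorem \ref{thm:lower} with $d=m-1$ when $m$ is large. For the remaining $m$, they follow from $\Pi_\alpha(m)\geq1$ after decreasing $c$.
\end{proof}

In particular, factories in the plane or in three-dimensional space can always be zoned at a price bounded by an absolute constant. The first corollary describes exactly how far this extends.

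\begin{corollary}
On any set of pairs $(\alpha,m)$ with $m\geq2$, the price $\Pi_\alpha(m)$ is bounded if and only if $(1-\alpha)m$ is bounded.
\end{corollary}

\begin{proof}
Necessity follows from the lower bound in Theorem \ref{thm:main}(1). Suppose $(1-\alpha)m$ is bounded. For pairs with $\alpha\geq2/3$, use Theorem \ref{thm:main}(1). For the other pairs $m$ is bounded, and (\ref{up1}) applies.
\end{proof}

The same product appears in Xia's condition $(1-\alpha)m<1$, under which all compactly supported measures can be supplied at finite cost \cite{xia}. The second corollary gives the price in terms of the number of factories alone. It should be compared with the value $k^{1-\alpha}$ in Theorem \ref{thm:voronoi}.

\begin{corollary}\label{cor:k}
Fix $\alpha\in[0,1)$. The supremum of $\inf_Z\Pa(Z)$ over all sets of at most $k$ factories, in all dimensions, is
\begin{equation*}
(\log k)^{\max\{1,\,3/2-\alpha\}+o(1)}\quad\text{as }k\to\infty.
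\end{equation*}
\end{corollary}

\begin{proof}
By the lemma of Johnson and Lindenstrauss \cite{jl}, there are $3\leq d\leq C\log k$ and $g:\bx\to\R^d$ such that $|x-x'|/2\leq|g(x)-g(x')|\leq|x-x'|$ on $\bx$. As in \cite{jl}, extend $g$ by Kirszbraun's theorem. Then (\ref{up1}) gives the upper bound. For the lower bound, take the largest $d$ with $(3d^6)^d\leq k$. Then $d\geq c\log k/\log\log k$, and Theorem \ref{thm:lower} applies.
\end{proof}

\section{Conclusion}

This paper measures the cost of drawing market areas before demand is known, when transport has an economy of scale. The nearest-factory rule can lose a power of the number of factories. A zoning built from a suitable covering loses a factor which depends only on the dimension and on $\alpha$. We have found the worst-case order of this factor up to constants for $\alpha>1/2$, and its growth exponent for every $\alpha$.

Several questions remain open. For $\alpha\leq1/2$, our bounds differ by powers of $\log m$. At $\alpha=1/2$, for example, they place the price between constant multiples of $m/\log m$ and $m\log m$. Our constants are large, and we do not know the exact value of $\Pi_\alpha(2)$. One may also allow the planner to attach each location to a short list of factories and to choose from the list after seeing the demand. This would be a version of the state matrix of \cite{xx} that does not depend on demand, and one can ask how fast the price falls as the lists grow.

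\end{document}
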